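# Server Memory Thresholds for Non-Convex Federated Learning from Cohort-Averaged Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract:** Server optimizers such as FedAdam and FedDA use only the average update of a random cohort of $m$ out of $n$ stateless clients. They try to accelerate training with momentum and derivative buffers. We study what such buffers can achieve on smooth non-convex problems. We assume uniform sampling with $m\le n/2$, known cohort identities, one stochastic gradient per client per round with noise level in $(0,\epsilon]$, and polynomially large dimension. Let $K=L\Delta/\epsilon^2$, where $L$ is the smoothness constant and $\Delta$ is the initial gap. At high accuracy, every server with at most $m/\mathrm{polylog}$ bits per model coordinate needs $\Omega(nK)$ rounds to find an $\epsilon$-stationary point. If the server updates its buffers element-wise and cohorts have at least logarithmic size, the same bound holds up to a logarithm with as many as $cn$ bits per coordinate. Three buffers and a derivative term with a cohort-dependent gain match these bounds up to logarithms, whereas $n+2$ buffers give $\tilde O(n+Kn^{2/3}m^{-1/3})$ rounds. In this regime, memory is therefore all or nothing, up to logarithms, for element-wise servers, and for all servers when $m=\Omega(n)$.

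**Keywords:** federated learning; partial participation; secure aggregation; gradient difference; memory lower bounds

**MSC:** 90C26; 68Q25; 68T07

## 1. Introduction

In cross-device federated learning, each round involves only a random cohort of clients. Since clients hold different data, the cohort average is a noisy estimate of the global gradient even when every client computes accurately. This noise leads to the rate $O(1/\sqrt{Tm})$ for the squared gradient norm after $T$ rounds with cohorts of size $m$.

The usual remedies change the protocol. They keep state on the clients, send additional vectors, or expose individual updates to the server. Server optimizers avoid these costs. They keep the protocol of FedAvg [2] and process the sequence of cohort averages with a few buffers [3,4]. Gao et al. [1], motivated by PID control, added a buffer for the difference of consecutive averages. Their method, FedDA, needs no client state and no additional communication. Their analysis again gives the rate $O(1/\sqrt{Tm})$, and they point to the trade-off between the cost of the extra terms and the resulting performance.

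This raises a general question: how many rounds can a server save by remembering past cohort averages? We allow the server unlimited computation and full knowledge of who participated, and restrict only its memory. The results concern uniform sampling with $m\le n/2$, one local stochastic gradient with noise level in $(0,\epsilon]$, and, for the lower bounds, large dimension. Put $K=L\Delta/\epsilon^2$ and $Q=\delta_g^2/\epsilon^2$, where $\delta_g$ measures data heterogeneity.

- We prove that any server needs $\Omega(K\min\{n,Q/(m\ln n)\})$ rounds if it has at most $\min\{m,Q/m\}/\mathrm{polylog}$ bits per coordinate. For such servers, the rate $O(1/\sqrt{Tm})$ is optimal up to a logarithm when $Q\le mn$.
- For element-wise servers, which include FedDA with one local step, we prove a lower bound of $\tilde\Omega(nK)$ rounds with up to $cn$ bits per coordinate. This requires cohorts of at least logarithmic size and $Q\ge Cn^6$.
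- We match both bounds up to logarithms with a three-buffer derivative method. A table with one buffer per client reduces the coefficient of $K$ from $n$ to $n^{2/3}m^{-1/3}$, up to logarithms, which locates the threshold.

Section 2 discusses earlier work. Section 3 gives the model and the algorithms, Section 4 states the results, and Section 5 proves them. Section 6 concludes.

**Notation.** We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. Entropy $H$ and mutual information $I$ are in nats, and $\mathrm{TV}$ is total variation distance. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. For a matrix $\xi$ with $r$ rows, $\xi_J$ denotes the rows indexed by $J$. For a matrix $B$ with $r$ columns, $B_J$ denotes the columns indexed by $J$.

## 2. Related Work

FedAdam [3], FedAMS [4] and FedDA [1] apply element-wise filters to the cohort average. The derivative term in FedDA comes from the PID optimizer of An et al. [5]. SCAFFOLD [6] removes participation noise using client state and additional communication. MIFA [7] and FedVARP [8] instead keep a table of individual updates on the server, in the manner of SAG and SAGA [9]. The table can be reduced by clustering similar clients [8] or by quantization [10]. These table methods read individual updates, which secure aggregation [11] is designed to hide. Lam et al. [12] observed that a server can nevertheless recover such updates from many aggregates.

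For lower bounds, Carmon et al. [13] introduced chain constructions for non-convex stationarity, and Arjevani et al. [14] extended them to stochastic oracles. Peng et al. [15] treated individually smooth finite sums. These results do not restrict memory. Our hard function borrows hidden directions, flat gates and soft projections from [13,14]. Arjevani et al. [16] studied finite sums with hidden indices; here the indices are visible and the individual gradients are hidden. Memory lower bounds are known for linear regression [17] and non-smooth convex optimization [18]. In those results the required memory grows with the dimension, while ours grows with the number of clients.

We use heterogeneity as a random pad that is too large to store, an idea from the bounded-storage model of cryptography [19,20]. Lemma 5 is a real-valued version of the collision argument behind the leftover hash lemma [21]. Algorithm 1 applies a randomized Kaczmarz-type iteration [22] to the aggregation weights. Algorithm 2 combines the Kaczmarz iteration with the standard non-convex SVRG analysis [23,24], and is included to show where the lower bounds stop.

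## 3. Problem Formulation and Algorithm Design

The goal is to find an approximate stationary point of

$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d .$$

In round $t$, the server computes a model $x_t$ from its state. A uniformly random $m$-subset $S_t\subset[n]$ is then drawn, independently of the past. Each client $i\in S_t$ computes a stochastic gradient $g_{i,t}$ at $x_t$. The server receives $S_t$ and

$$\Gamma_t=\frac1m\sum_{i\in S_t}g_{i,t},$$

and updates its state. After $T$ rounds it outputs a function of its state. Up to the local learning rate and sign, $\Gamma_t$ is the pseudo-gradient of [1] with one local step.

**Definition 1.** A *$b$-bit server* has $d$ cells of $b$ bits each and an append-only log. The log holds its random seed, all cohorts so far, and $b$ further bits per round, computed in any way from its state and $\Gamma_t$. Its rules are arbitrary measurable maps and may use unlimited scratch space within a round.

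The server is *element-wise* if two conditions hold for every coordinate $i$. First, coordinate $i$ of $x_t$ depends only on cell $i$ and the log. Second, the new content of cell $i$ depends only on its old content, coordinate $i$ of $\Gamma_t$, and the log.

Finite-precision implementations of FedAvg, FedAdam, FedAMS and FedDA are element-wise. The log also allows shared scalars, such as a clipping factor.

For the algorithms, write $\omega_t=\mathbf 1_{S_t}/m\in\mathbb R^n$. In Algorithm 1, the vector $\rho$ records how far the clients' weights in the current estimate are from uniform. The derivative gain $\nu_t$ is chosen to reduce this imbalance and can have either sign. Both $\rho$ and $\nu_t$ can be recomputed from the log, so the only buffers are the model, $v$ and $\Gamma_{t-1}$.

**Algorithm 1** (Derivative correction with a cohort-dependent gain)

**Input:** $x^0=0$ and integers $\bar K,T_0,T_1$. For $k=0,\dots,\bar K-1$:

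1. Broadcast $x^k$ for $T_0$ rounds. Set $v=\frac1{T_0}\sum_t\Gamma_t$ and $\rho=\frac1{T_0}\sum_t\omega_t-\frac1n\mathbf 1$.
2. Repeat $T_1$ times: broadcast $x^k$ in two new rounds $t-1$ and $t$, and set
$$\nu_t=-\tfrac m2\langle\rho,\omega_t-\omega_{t-1}\rangle,\qquad v\leftarrow v+\nu_t(\Gamma_t-\Gamma_{t-1}),\qquad \rho\leftarrow\rho+\nu_t(\omega_t-\omega_{t-1}).$$
3. Set $x^{k+1}=x^k-v/(2L)$.

**Algorithm 2** (Decoded gradient table)

**Input:** $x^0=0$ and integers $\bar K,E,T_2,T_3$. For $k=0,\dots,\bar K-1$:

1. If $E$ divides $k$, broadcast $x^k$ once and set every row of $\Theta\in\mathbb R^{n\times d}$ to the reply. Broadcast $x^k$ for $T_2$ further rounds, each time setting $\Theta\leftarrow\Theta+m\omega_t(\Gamma_t-\Theta^{\top}\omega_t)^{\top}$.
2. Broadcast $x^k$ for $T_3$ rounds and set $v=\frac1n\Theta^{\top}\mathbf 1+\frac1{T_3}\sum_t(\Gamma_t-\Theta^{\top}\omega_t)$.
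3. Set $x^{k+1}=x^k-v/(2L)$.

Both algorithms draw an index $k$ uniformly from $\{0,\dots,\bar K-1\}$ in advance and output $x^k$.

## 4. Main Theoretical Results

**Assumption 1.** (Smoothness) Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** (Initial gap) $f(0)-\inf f\le\Delta$.

**Assumption 3.** (Bounded variance) Given the past and the cohort, the gradients $g_{i,t}$ are independent and unbiased, and $\mathbb E\|g_{i,t}-\nabla f_i(x_t)\|^2\le\delta_l^2$. Also, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\delta_g^2$ for all $x$.

A server *solves the problem in $T$ rounds* if, on every instance satisfying these assumptions, its output $\hat x$ satisfies $\|\nabla f(\hat x)\|\le\epsilon$ with probability at least $1/2$. Throughout, we assume $1\le m\le n/2$ and $0<\delta_l\le\epsilon$, and put

$$K=\frac{L\Delta}{\epsilon^2}\ge1,\qquad Q=\frac{\delta_g^2}{\epsilon^2},\qquad \Lambda=\ln\frac{n\epsilon}{\delta_l},\qquad d_0=\Big(\frac{nK\epsilon}{\delta_l}\Big)^{C}.$$

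The condition $\delta_l\le\epsilon$ isolates the effect of partial participation. With full participation, $O(K)$ rounds would suffice.

**Theorem 1.** (Arbitrary servers) *Let $K\ge C$, $d\ge d_0$ and $R=\min\{n,Q/(m\ln n)\}$. Suppose that*

$$1\le b\le \frac{c\min\{m,R\}}{\Lambda\ln n}.$$

*Every $b$-bit server that solves the problem in $T$ rounds satisfies*

$$T\ge cKR=c\,\frac{L\Delta}{\epsilon^2}\min\Big\{n,\ \frac{\delta_g^2}{m\epsilon^2\ln n}\Big\}.$$

**Remark 1.** The rate $O(1/\sqrt{Tm})$ corresponds to $T=O(KQ/m)$. Under the hypotheses of Theorem 1 and for $Q\le mn\ln n$, no momentum, derivative or adaptive rule improves it by more than $O(\ln n)$. For larger $Q$, the lower bound $cnK$ does not decrease with the cohort size.

For element-wise servers, the permitted memory can be proportional to the whole population, even when cohorts are small.

**Theorem 2.** (Element-wise servers) *Let $K\ge C$, $d\ge d_0$, $m\ge C\Lambda$, $Q\ge Cn^6$ and $1\le b\le cn$. Every element-wise $b$-bit server that solves the problem in $T$ rounds satisfies $T\ge cnK/\Lambda$.*

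**Theorem 3.** (Upper bounds) *Let $\Lambda_1=\ln(dnK(2+Q))$. In every dimension, both algorithms have element-wise implementations that solve the problem.*

*(a) Algorithm 1 uses $b=O(\Lambda_1)$ and $T=O\big(K+Kn\ln(1+\frac{Q}{mn})\big)$.*

*(b) Algorithm 2 uses $b=O(n\Lambda_1)$ and $T=O\big((n+Kn^{2/3}m^{-1/3})\ln(2+Q)\big)$.*

Combining the three theorems gives the threshold. Tildes hide powers of $\Lambda_1$.

**Corollary 1.** *Let $\delta_l=\epsilon$, $K\ge n$, $Q\ge Cn^6$, $d\ge d_0$ and $m\ge C\ln n$. The optimal number of rounds is:*

| Servers | Bits per coordinate | Rounds |
|---|---|---|
| Arbitrary | $C\Lambda_1\le b\le cm/\ln^2 n$ | $\tilde\Theta(nK)$ |
| Element-wise | $C\Lambda_1\le b\le cn$ | $\tilde\Theta(nK)$ |
| Either class | $b\ge Cn\Lambda_1$ | $\tilde O\big(nK/(mn)^{1/3}\big)$ |

**Remark 2.** Aggregation is essential to these lower bounds. A server that sees individual gradients can hold the model fixed until every client has appeared and count each client once. This uses two buffers and $O(K(n/m)\ln n)$ rounds. In the first two rows of the table, aggregation therefore costs a factor of at least $m$, up to logarithms.

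## 5. Performance Analysis

We first construct a function that forces the server to learn $N\asymp K$ hidden vectors one after another. We then show that client heterogeneity hides each vector for many rounds.

Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Put

$$\Psi(t)=\int_{-\infty}^t\psi(2s)\,ds,\quad C_\psi=1+8\max\psi',\quad \varrho(v)=\sqrt{1+\|v\|^2},\quad \phi(v)=\nabla\varrho(v)=\frac v{\varrho(v)}.$$

Write $x=(y,z_1,\dots,z_N)$ with $y\in\mathbb R^D$ and $z_j\in\mathbb R^{d_1}$. Given $u_j\in\mathbb R^D$ and unit vectors $e_j\in\mathbb R^{d_1}$, define

$$p_j=\langle e_j,\phi(z_j)\rangle,\qquad q_j=\langle u_j,\phi(y)\rangle,\qquad s_j=\psi(p_j),$$

$$\pi_j=\prod_{k<j}s_k,\qquad \chi_j=(1-s_j)\pi_j,\qquad h_j=q_j+(1+p_j)\psi(q_j),$$

$$G=\sum_{j=1}^N\big(C_\psi\Psi(p_j)+\chi_jh_j\big),\qquad F=\frac1{100}\Big(\varrho(y)+\sum_{j=1}^N\varrho(z_j)\Big)-G. \tag{1}$$

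All the vectors $u_j$ lie in the same block, so each of them involves almost all coordinates of the model.

**Lemma 1.** *There are absolute constants $L_0$ and $\epsilon_0\in(0,1)$ with the following properties. If $3/4\le\|u_j\|\le2$ for all $j$, then:*

*(a) $F$ is $L_0$-smooth and $F(0)-\inf F\le CN$;*

*(b) $\|\nabla F(x)\|\le\epsilon_0$ implies $p_N\ge0.9$.*

*Moreover, $\|\nabla\pi_j\|\le C$ for all $j$.*

**Proof of Lemma 1.** (a) The function $1-\psi$ is nonnegative and has bounded second derivative, so $\psi'^2\le C(1-\psi)$. View $s_1,\dots,s_N$ as success probabilities of independent trials. Then $\chi_j$ is the probability that the first failure is trial $j$. For $\theta\in[-1,1]^N$, the function $P_\theta=\sum_j\theta_j\chi_j$ is multilinear in $s$, and

$$|\partial_{s_k}P_\theta|\le2\pi_k,\qquad |\partial_{s_k}\partial_{s_l}P_\theta|\le2\prod_{i<l,\ i\ne k}s_i\quad(k<l).$$

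Hence $\|\nabla_pP_\theta\|^2\le C\sum_k\chi_k\le C$. The squared off-diagonal entries of $\nabla_p^2P_\theta$ sum to at most

$$C\sum_{k<l}(1-s_k)(1-s_l)\prod_{i<l,\ i\ne k}s_i\le C,$$

because each summand is the probability that the first two failures are $k$ and $l$. The diagonal entries are bounded. Thus the gradient and Hessian of $P_\theta$ are bounded uniformly in $N$ and $\theta$. This also covers $\pi_j=1-\sum_{k<j}\chi_k$.

Regard $G$ as a function of $(p,\phi(y))$. Each $h_j$ satisfies $|h_j|\le4$ and has bounded gradient and Hessian. Along a unit direction,

$$\Big(\sum_j\chi_jh_j\Big)''=\sum_j\chi_j''h_j+2\sum_j\chi_j'h_j'+\sum_j\chi_jh_j''.$$

Each sum is a bounded multiple of some $P_\theta$ or of one of its derivatives. So $G$ has bounded Hessian. Each $\partial G/\partial p_k$, and the gradient with respect to $\phi(y)$, is also bounded. The map $\phi$ acts on separate blocks, and its first and second derivatives are bounded independently of the dimension. The chain rule gives smoothness. The gap bound follows from $G(0)=0$ and $G\le C_\psi N+4$.

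(b) We first show that, for any fixed $C_0$ and small enough $\epsilon_0$,

$$\tfrac12\le\|v\|\le C_0,\quad \big\|\nabla\phi(z)v-\tfrac1{100}\phi(z)\big\|\le\epsilon_0\quad\Longrightarrow\quad\langle v,\phi(z)\rangle\ge0.9\|v\|. \tag{2}$$

Since $\|\nabla\phi(z)\|\le1/\varrho(z)$, we have $\|z\|/100\le C_0+\epsilon_0\varrho(z)$. So $\|z\|$ is bounded when $\epsilon_0\le1/200$. Multiplying by $\nabla\phi(z)^{-1}=\varrho(z)(I+zz^{\top})$ gives, for small $\epsilon_0$,

$$\big\|v-\tfrac1{100}\varrho(z)^2z\big\|\le\varrho(z)^3\epsilon_0\le\tfrac1{100}.$$

Therefore $\|z\|\ge3$, and $v$ and $z$ form an acute angle with sine at most $1/50$. This proves (2).

Now suppose $\|\nabla F(x)\|\le\epsilon_0$. We have

$$\frac{\partial G}{\partial p_k}\ge C_\psi\psi(2p_k)-8\psi'(p_k)+\chi_k\psi(q_k).$$

If $p_k\ge1/4$, this is at least $1$, and (2) in block $z_k$ gives $p_k\ge0.9$. Suppose that some $p_j<1/4$, and take the first such $j$. Then $\chi_j=1$ and all other $\chi_k$ vanish. The gradient of $G$ with respect to $\phi(y)$ is $(1+(1+p_j)\psi'(q_j))u_j$. By (2), $q_j\ge0.9\cdot\frac34>\frac12$. Hence $\partial G/\partial p_j\ge1$, and (2) gives $p_j\ge0.9$, a contradiction. $\square$

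We now define a random federated instance with parameters $r\le n/2$ and $Z>0$. Set

$$N=\lfloor cK\rfloor,\qquad d_1=\lceil128\ln(100nN^2)\rceil,\qquad D=d-Nd_1\ge d/2,$$

$$\bar m=\min\{m,r\},\qquad \ell=\Big\lfloor\frac n{2\max\{m,r\}}\Big\rfloor,\qquad \sigma=\frac{\epsilon_0\delta_l}\epsilon .$$

Independently draw $u_j\sim\mathcal N(0,I/D)$, uniform unit vectors $e_j$, and a standard Gaussian matrix $\xi\in\mathbb R^{r\times D}$. For each *type* $g\in[r]$, give $\ell$ clients the function $F+ZD^{-1/2}\langle\xi_g,y\rangle$, and give $\ell$ other clients the function $F-ZD^{-1/2}\langle\xi_g,y\rangle$. The remaining clients have $F$. The average is exactly $F$. Every stochastic gradient has independent noise $\mathcal N(0,\sigma^2I/d)$.

The *cohort vector* $a_t\in\mathbb Z^r$ counts the positive minus the negative members of each type in $S_t$. Then

$$\Gamma_t=\nabla F(x_t)+\frac Z{m\sqrt D}(\xi^{\top}a_t,0)+\mathcal N\Big(0,\frac{\sigma^2}{md}I\Big). \tag{3}$$

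We require

$$Z^2\le\frac{\epsilon_0^2Qm}{2\bar m}. \tag{4}$$

For $d\ge d_0$, with probability at least $0.99$ all $\|u_j\|$ lie in $[3/4,2]$ and $\|\xi\|_F^2\le2rD$. Call such an instance *valid*. Its heterogeneity variance is at most $4\ell rZ^2/n\le\epsilon_0^2Q$. Replace each client function $F_i$ by

$$f_i(x)=\frac{L_0\epsilon^2}{L\epsilon_0^2}F_i\Big(\frac{L\epsilon_0}{L_0\epsilon}x\Big),$$

and multiply the noise by $\epsilon/\epsilon_0$. A valid instance then satisfies Assumptions 1–3, and $\|\nabla f\|\le\epsilon$ corresponds to $\|\nabla F\|\le\epsilon_0$. We work with the unscaled instance.

Let $F^{j}$ and $F^{j+}$ be given by (1) with $G$ replaced by

$$G^j=\sum_{k<j}\big(C_\psi\Psi(p_k)+\chi_kh_k\big)+\pi_jq_j,\qquad G^{j+}=G^j+\pi_j(1+p_j)\psi(q_j).$$

The *auxiliary run* of a server starts in stage $1$. In stage $j$, a broadcast with $q_j\le1/4$ is answered by (3) with $F^j$ in place of $F$. A broadcast with $q_j>1/4$ is answered using $F^{j+}$ and ends the stage. The run stops after stage $N$.

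**Lemma 2.** *Let $1\le w\le n$ and $T\le Nw/2$. Suppose that, for every $j$, the probability that stage $j$ ends by round $T$ and lasts at most $w$ rounds is at most $1/10$. Then the server does not solve the problem in $T$ rounds.*

**Proof of Lemma 2.** Treat the output as broadcast $T+1$. Up to and including the last broadcast of stage $k$, the auxiliary run does not use $e_k$. A uniform unit vector satisfies $\mathbb P(\langle e_k,v\rangle\ge1/8)\le e^{-d_1/128}$ whenever $\|v\|\le1$. By a union bound, with probability at least $0.99$, every broadcast made in a stage $j$ has $p_k<1/8$ for all $k\ge j$.

At such a point $\nabla F=\nabla F^{j+}$, and this equals $\nabla F^j$ if $q_j\le1/4$. So the real and auxiliary runs coincide. On a valid instance, Lemma 1(b) then shows that success requires all $N$ stages to end by round $T$. In that case at least $N/2$ stages last at most $w$ rounds, which has probability at most $1/5$ by Markov's inequality. Some valid instance therefore has success probability at most $0.21/0.99<1/2$. $\square$

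Let $\mathbb E'$ denote expectation when clients join independently with probability $m/n$. Since $m$ is a mode of the resulting cohort size, every nonnegative function $\varphi$ of one cohort satisfies

$$\mathbb E\varphi\le(n+1)\,\mathbb E'\varphi. \tag{5}$$

**Lemma 3.** *Let $\bar m\ge C\ln n$, and let $a$ be a cohort vector.*

*(a) The law of $a$ is invariant under sign changes of coordinates, and $\mathbb Ea_g^2\le\bar m/r$.*

*(b) A fixed set $J$ with $|J|\ge40(r/\bar m)\ln n$ contains an index $g$ with $|a_g|=1$, except with probability $2n^{-4}$.*

*(c) Fix $\mathcal F\subset[r]$ with $|\mathcal F|\ge r/2$ and a subspace $V\subset\mathbb R^{\mathcal F}$ of dimension at most $r/8$. For an absolute constant $c_0>0$, we have $\mathrm{dist}(a_{\mathcal F},V)^2\ge c_0\bar m$, except with probability $e^{-c_0\bar m}$.*

**Proof of Lemma 3.** Exchanging the positive and negative clients of one type gives the symmetry. The variance formula for sampling without replacement gives $\mathbb Ea_g^2\le2\ell m/n$, and $2\ell m/n$ lies in $[\bar m/(2r),\bar m/r]$. This proves (a).

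Under independent participation, the coordinates are independent. Since $1-t\ge4^{-t}$ on $[0,1/2]$,

$$\mathbb P'(|a_g|=1)\ge\frac{2\ell m}n\Big(1-\frac mn\Big)^{2\ell}\ge\frac{\bar m}{8r}.$$

Together with (5), this proves (b).

For (c), let $P$ project $\mathbb R^{\mathcal F}$ onto $V^\perp$, and let $U=\{g\in\mathcal F:|a_g|=1\}$. We have $\operatorname{tr}P\ge3r/8$. By Chernoff's bound, $\sum_{g\in U}P_{gg}\ge\bar m/50$, except with $\mathbb P'$-probability $e^{-c\bar m}$.

Condition on $U$ and on the entries outside $U$. Then $\|Pa_{\mathcal F}\|$ is a convex 1-Lipschitz function of independent signs, with second moment at least $\sum_{g\in U}P_{gg}$. By Talagrand's inequality [25], such a function differs from its median by more than $t$ with probability at most $4e^{-t^2/16}$. Its median is therefore at least $\sqrt{\bar m/50}-C$. The same inequality and (5) give (c). $\square$

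The next lemma is the main step. It allows the memory to be an arbitrary function of $\xi$. The idea is to change one sign in each cohort vector. Up to row signs, the resulting matrix is again a typical cohort matrix. The hidden vector can then be absorbed into a small set of rows of $\xi$ about which the memory knows little.

**Lemma 4.** *Let $w=\lfloor r/8\rfloor$, let $\kappa\ge\ln n$ be an integer, and suppose $\bar m\ge C\kappa$. Let $M$ be a discrete random variable with arbitrary dependence on $\xi$, and let $u\sim\mathcal N(0,I_D)$ be independent of $(\xi,M)$. Let $A$ have cohort vectors $a_1,\dots,a_w$ as rows. Let $\beta_{t,l}\in\{\pm1\}$ be random signs such that $a_t$ is independent of*

$$\big(\xi,\ M,\ u,\ (a_s)_{s<t},\ (\beta_{s,l})_{s\le t,\,l\le\kappa}\big).$$

*For $\tau>0$, put*

$$\alpha_t=\sum_{l=1}^\kappa2^{-l}\beta_{t,l},\qquad W=A\xi+\tau\alpha u^{\top},\qquad \Pi=(A,\beta,\varsigma),$$

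*where $\varsigma$ consists of $w$ fair signs independent of everything else. There is an event $\mathcal G$, determined by $\Pi$, such that $\mathbb P(\mathcal G)\ge0.99$ and*

$$I(u;M,\Pi,1_{\mathcal G}W)\le\frac{C\ln n}{\bar m}\big(\tau^2rD+\kappa H(M)\big)+2\kappa H(\Pi). \tag{6}$$

**Proof of Lemma 4.** *Step 1: choosing a block.* Let $k=\lceil40(r/\bar m)\ln n\rceil$. Take $h=\lfloor r/(2k)\rfloor$ disjoint blocks $J_1,\dots,J_h$ of $k$ types, and let $\mathcal F$ be the set of remaining types. Then $h\ge c\bar m/\ln n$ and $|\mathcal F|\ge r/2$.

Let $B$ have the law of $A$ and be independent of $(\xi,M,u)$. By the chain rule,

$$\sum_{i=1}^hI\big(\xi_{J_i};M\mid B,B\xi,\xi_{J_1},\dots,\xi_{J_{i-1}}\big)\le H(M).$$

So there is a deterministic block $J=J_i$ such that, with $J'=J_1\cup\dots\cup J_{i-1}$ and $\mathcal K=(B,B\xi,\xi_{J'})$,

$$I(\xi_J;M\mid\mathcal K)\le H(M)/h. \tag{7}$$

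*Step 2: this block hides a shift.* Call $B$ *good* if every row of $B_{\mathcal F}$ has squared distance at least $c_0\bar m$ from the span of the other rows. By Lemma 3(c), this fails with probability at most $we^{-c_0\bar m}$. For $\lambda\in\mathbb R$, put

$$X=1_{\{B\text{ good}\}}\,(\xi_J+\lambda\mathbf 1u^{\top}).$$

We claim that

$$I(u;M,\mathcal K,X)\le C\lambda^2kD+H(M)/h. \tag{8}$$

For good $B$, the matrix $\Sigma=B_{\mathcal F}B_{\mathcal F}^{\top}$ is invertible and $(\Sigma^{-1})_{tt}\le1/(c_0\bar m)$. Define $\zeta\in\mathbb R^r$ by

$$\zeta_J=\mathbf 1,\qquad \zeta_{\mathcal F}=-B_{\mathcal F}^{\top}\Sigma^{-1}B_J\mathbf 1,$$

and zero elsewhere. Then $B\zeta=0$ and $\zeta_{J'}=0$. Given a good $B$, the pair $(\mathcal K,X)$ is therefore a function of $\xi+\lambda\zeta u^{\top}$. This Gaussian channel carries at most $D\lambda^2\|\zeta\|^2/2$ nats about $u$. If $B$ is not good, the pair carries none.

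Given $B_{\mathcal F}$ and the absolute values of $B_J$, the signs in $B_J$ are independent and fair. Hence

$$\mathbb E\big[1_{\{B\text{ good}\}}\|\zeta\|^2\big]\le k+\frac1{c_0\bar m}\sum_{t\le w}\sum_{g\in J}\mathbb EB_{tg}^2\le Ck.$$

Thus $I(u;\mathcal K,X)\le C\lambda^2kD$. Since $u$ is independent of $(\xi,M,B)$,

$$I(u;M\mid\mathcal K,X)\le I(u,\xi_J;M\mid\mathcal K)=I(\xi_J;M\mid\mathcal K).$$

Together with (7), this proves (8).

*Step 3: changing one sign per row.* The *pivot* of row $t$ of $A$ is its first entry in $J$ with absolute value $1$, if there is one. For $\iota=(l,\pm)$, obtain $A^\iota$ from $A$ by replacing the pivot of each row $t$ with $\pm\beta_{t,l}$. Rows without a pivot are unchanged. Put $B^\iota=\operatorname{diag}(\varsigma)A^\iota$.

Condition on $\xi,M,u$, the earlier rows of $A$, the earlier entries of $\varsigma$, the signs $\beta_{s,l}$ with $s\le t$, and the absolute values of $a_t$. The non-pivot signs in row $t$ of $A^\iota$ are independent and fair, and its pivot sign is fixed. After multiplication by $\varsigma_t$, all the signs are independent and fair. Consequently, each $B^\iota$ has the law of $B$ and is independent of $(\xi,M,u)$.

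Let $\mathcal G$ be the event that every row has a pivot and all $2\kappa$ matrices $B^\iota$ are good. By Lemma 3,

$$\mathbb P(\mathcal G^c)\le2wn^{-4}+2\kappa we^{-c_0\bar m}\le0.01.$$

Put $x_{l,\pm}=\mp(A-A^{l,\pm})_J\mathbf 1$. On $\mathcal G$ we have $x_{l,+}+x_{l,-}=2\beta_{\cdot,l}$, so

$$\alpha=\sum_\iota\mu_\iota x_\iota,\qquad \mu_{l,\pm}=2^{-l-1},\qquad \mu:=\sum_\iota\mu_\iota\le1.$$

*Step 4: separating the shifts.* Let $\theta_\iota=\sqrt{\mu_\iota/\mu}$. Take Gaussian vectors $v=(v_\iota)$ with covariance $(I-\theta\theta^{\top})\otimes I_D$, independent of everything so far. Then the vectors $u_\iota=\theta_\iota u+v_\iota$ are independent standard Gaussians, and together they determine $(u,v)$. Define

$$W^*=A\xi+\tau\mu\sum_\iota\theta_\iota x_\iota u_\iota^{\top}.$$

On $\mathcal G$, the difference $W^*-W$ is a function of $(\Pi,v)$. Therefore

$$
\begin{aligned}
I(u;M,\Pi,1_{\mathcal G}W)&=I(u;M,\Pi,1_{\mathcal G}W^*\mid v)\\
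&\le I\big((u_\iota)_\iota;M,\Pi,1_{\mathcal G}W^*\big)\\
&\le\sum_\iota I\big(u_\iota;M,\Pi,1_{\mathcal G}W^*\mid u_{-\iota}\big).
\end{aligned}\tag{9}
$$

Here $u_{-\iota}$ denotes the other vectors, and the last step uses their independence.

Fix $\iota=(l,\pm)$ and let $\lambda_\iota=\mp\tau\mu\theta_\iota$. Since $A-A^\iota$ is supported on the columns in $J$,

$$A\xi+\tau\mu\theta_\iota x_\iota u_\iota^{\top}=A^\iota\xi+(A-A^\iota)_J\big(\xi_J+\lambda_\iota\mathbf 1u_\iota^{\top}\big).$$

Thus $1_{\mathcal G}W^*$ is a function of $\Pi$, $u_{-\iota}$, and the pair $(\mathcal K,X)$ of Step 2 formed from $(B^\iota,u_\iota,\lambda_\iota)$. Removing $\Pi$ costs at most $H(\Pi)$. After that removal, $u_{-\iota}$ is independent of all remaining variables. By (8), the corresponding term in (9) is at most

$$H(\Pi)+C\lambda_\iota^2kD+H(M)/h.$$

Summing over $\iota$ and using $\sum_\iota\lambda_\iota^2\le\tau^2$ gives (6). $\square$

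For a single coordinate, a Fourier argument tolerates more memory.

**Lemma 5.** *Let $r=\lfloor n/2\rfloor$, so that $\ell=1$. Let $\xi\sim\mathcal N(0,I_r)$, and let $M$ take at most $2^b$ values and depend arbitrarily on $\xi$. Let $A$ have $w$ independent cohort vectors as rows, and put $Y=A\xi+\eta V$, where $0<\eta\le1$ and $V\sim\mathcal N(0,I_w)$. Assume that $A$, $V$ and $(\xi,M)$ are independent, and that*

$$m\ge C\ln(n/\eta),\qquad b\le cn,\qquad w\le cn/\ln(n/\eta).$$

*Then, with the laws taken conditionally on $A$,*

$$\mathbb E_A\sup_{\|v\|_\infty\le\delta}\mathrm{TV}\big((M,Y),(M,Y+v)\big)\le2n^2\delta+3/n. \tag{10}$$

**Proof of Lemma 5.** By the triangle inequality and translation invariance, it suffices to shift one entry $Y_t$ at a time. Fix the other rows of $A$. The posterior law $P$ of $\xi$ given $(M,Y_{-t})$ does not depend on $a_t$.

The density of $(M,Y_{-t})$ given $\xi$ is at most $\eta^{-w}$. Chebyshev's inequality gives $\mathbb P(\|Y\|_\infty>n^2)\le n^{-2}$. Within the box $\|Y_{-t}\|_\infty\le n^2$, outcomes whose marginal density is below $n^{-2}2^{-b}(2n^2)^{-w}$ have total probability at most $n^{-2}$. By Bayes' formula, except with probability $2n^{-2}$, the density of $P$ relative to the standard Gaussian is at most

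$$n^22^b(2n^2/\eta)^w\le e^{r/500}.$$

Fix such a $P$ and a frequency $|\theta|\ge1$. Let $\xi,\xi'$ be independent with law $P$, and put $X_g=1-\cos\theta(\xi_g-\xi_g')$. Under independent participation,

$$\mathbb E'|\widehat P(\theta a_t)|^2=\mathbb E\prod_{g=1}^r\Big(1-\frac{2m}n\Big(1-\frac mn\Big)X_g\Big)\le\mathbb E\exp\Big(-\frac mn\sum_gX_g\Big).$$

If $\xi,\xi'$ were standard Gaussian, the $X_g$ would be independent, lie in $[0,2]$, and have mean $1-e^{-\theta^2}\ge1-1/e$. Hoeffding's inequality would give $\mathbb P(\sum_gX_g\le r/2)\le e^{-r/120}$. The density bound and (5) therefore give

$$\mathbb E|\widehat P(\theta a_t)|^2\le(n+1)\big(e^{-m/6}+e^{r/250-r/120}\big)\le\eta^3.$$

Let $\varphi$ be the conditional density of $Y_t$. By Plancherel's identity,

$$\mathbb E_{a_t}\|\varphi'\|_2^2=\frac1{2\pi}\int\theta^2\,\mathbb E|\widehat P(\theta a_t)|^2e^{-\eta^2\theta^2}\,d\theta\le1.$$

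A shift of size at most $\delta$ changes $\varphi$ in total variation by at most

$$\sqrt{2n^2}\,\delta\|\varphi'\|_2+\int_{|s|>n^2}\varphi(s)\,ds.$$

Averaging, and including the exceptional posteriors, gives at most $2n\delta+3n^{-2}$ per entry. Summing over $w\le n$ entries proves (10). $\square$

**Proof of Theorem 1.** Take $r=\lfloor c_1R\rfloor$, $w=\lfloor r/8\rfloor$, $\kappa=\lceil C_1\Lambda\rceil$, and equality in (4). We choose $c_1$ small and $C_1$ large, and then choose the constant $c$ in the theorem sufficiently small. The memory hypothesis then ensures that $\bar m\ge C\kappa$.

Suppose $T\le Nw/2$. Fix $j$, and condition on the server's seed and on $(u_k,e_k)_{k<j}$. Let $M$ record the time, the cells and the log when stage $j$ begins. Give it a special value if the stage does not begin by round $T$. For $d\ge d_0$,

$$H(M)\le bd+CT(b+n)\le4bD.$$

The vector $u=\sqrt D\,u_j$, the subsequent cohorts and the subsequent noise are independent of $(\xi,M)$.

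Continue for $w$ rounds, always answering with $F^j$. Use the broadcast $0$ whenever the server has no prescribed broadcast, and renumber these rounds $1,\dots,w$. This experiment agrees with the auxiliary run up to the broadcast that ends stage $j$. By Lemma 2, it suffices to prove

$$\mathbb P\big(q_j(x_t)>1/4\text{ for some }t\le w\big)\le1/10. \tag{11}$$

Differentiation gives

$$\nabla F^j(x)=\mathsf g(x)+q_j(x)\,\mathsf h(x)-\frac{\pi_j(x)}{\varrho(y)}(u_j,0),$$

where $\mathsf g$ and $\mathsf h$ do not depend on $u_j$. Lemma 1 gives $\|\mathsf h\|\le C$.

Approximate $-\pi_j(x_t)/\varrho(y_t)\in[-1,0]$ within $2^{-\kappa}$ by $\alpha_t=\sum_{l\le\kappa}2^{-l}\beta_{t,l}$. These signs are fixed before $S_t$ is drawn, as Lemma 4 requires. Clip $q_j(x_t)$ to $[-2,2]$ and round it to a multiple $\tilde q_t$ of $2^{-\kappa}$. With $\tau=m/Z$, Equation (3) becomes

$$\Gamma_t=\mathsf g(x_t)+\tilde q_t\mathsf h(x_t)+\frac Z{m\sqrt D}(W_t,0)+\mathcal E_t, \tag{12}$$

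where $\mathcal E_t$ is the Gaussian noise plus the approximation error. Since $\mathbb E(\|u_j\|-2)_+^2\le1/D$, this error has mean squared norm at most $C(4^{-\kappa}+1/D)$.

Let $\mathcal P$ consist of $u,\xi,M$ and the $w$ cohorts. Given $\mathcal P$ and $\mathcal E_{<t}$, the approximation error in round $t$ is determined. Comparing with pure noise and using the chain rule for relative entropy gives

$$I(\mathcal P;\mathcal E)\le\frac{Cwmd}{\sigma^2}\big(4^{-\kappa}+1/D\big).$$

Since $W$ is determined by $(\mathcal P,\Pi)$, we also have

$$I(u;\mathcal E\mid M,\Pi,1_{\mathcal G}W)\le I(\mathcal P;\mathcal E)+H(\Pi).$$

Let $\mathcal T$ consist of $M,\Pi,1_{\mathcal G}W,\mathcal E,\tilde q$ and the cohorts. The entropies of $\Pi$, $\tilde q$ and the cohorts are polynomial in $n$ and $\kappa$. Lemma 4 therefore yields

$$I(u;\mathcal T)\le CD\Big(\frac{mr\ln n}Q+\frac{\kappa b\ln n}{\bar m}+\frac{n^24^{-\kappa}}{\sigma^2}\Big)+\Big(\frac n\sigma\Big)^C\le\frac D{500}.$$

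The last inequality follows from our choice of constants and from $d\ge d_0$.

On $\mathcal G$, Equation (12) shows inductively that all the broadcasts are functions of $\mathcal T$. Let $\mathcal B$ be the intersection of $\mathcal G$ with the event in (11). If $u$ and $\mathcal T$ were independent, then $\|\phi(y_t)\|\le1$ would give $\mathbb P(\mathcal B)\le we^{-D/32}$. By data processing for relative entropy,

$$\mathbb P(\mathcal B)\le\frac{I(u;\mathcal T)+\ln2}{D/32-\ln w}\le0.09.$$

Adding $\mathbb P(\mathcal G^c)$ proves (11). Any successful server thus needs $T>Nw/2\ge cKR$. $\square$

**Proof of Theorem 2.** Let $\gamma>0$ be a small absolute constant. Take

$$r=\lfloor n/2\rfloor,\qquad Z=4n^3/\gamma^3,\qquad w=\lfloor cn/\Lambda\rfloor,\qquad \eta=\frac\sigma Z\sqrt{\frac{mD}d}.$$

The hypothesis on $Q$ gives (4). Also $\ln(n/\eta)=O(\Lambda)$, so Lemma 5 applies.

Suppose $T\le Nw/2$, fix $j$, and use the same continuation with $F^j$ as above. Call its $w$ rounds the *window*. Again it suffices to prove (11). Condition on the seed and on $(u_k,e_k)_{k<j}$. We may assume that these $u_k$ have norm at most $2$, since the complement has negligible probability.

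*Step 1: discretizing the interaction between cells.* In every round up to the end of the window, the $y$-block of the gradient of $F^k$ or $F^{k+}$ in use has the form

$$\lambda_{t,0}\frac{y_t}{1+\|y_t\|_\infty}+\sum_{k\le j}\lambda_{t,k}u_k.$$

The coefficients are bounded by an absolute constant when $\|u_j\|\le2$; clip them to that range otherwise. The coefficient $\lambda_{t,j}$ is zero before the window and lies in $[-1,0]$ within it.

Round all coefficients to multiples of $d^{-2}$. When $\|u_j\|\le2$, this changes the law of the run by relative entropy at most

$$(T+w)\,\frac{md}{2\sigma^2}\,d^{-4}\big(\sqrt D+2N\big)^2.$$

For $d\ge d_0$, the total variation change is at most $0.01$. We analyze the rounded run.

Its *script* lists the start time of the window, the log, the coefficients and the values $\|y_t\|_\infty$. Given the log, each of the latter has at most $d2^b$ possible values. So the number of possible scripts is at most

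$$\exp\big(CNn(n+N\ln d)\big). \tag{13}$$

For each fixed script, consider the *scripted run* of the $y$-cells, which reads these quantities from the script. Its cells evolve independently, because cell $i$ uses only coordinate $i$ of the vectors $\xi_g$, $u_k$ and the noise. The rounded run agrees with the scripted run for its own script.

*Step 2: most cells learn almost nothing.* Fix the part of the script before the window. Let $M_i$ be the content of cell $i$ at the start of the window in the scripted run. Let $\delta_i(A)$ be the supremum in (10) for $M_i$ and column $i$ of $\xi$, with $\delta=m/(\gamma Z)$. Lemma 5 gives $\mathbb E_A\delta_i(A)\le\gamma^2$, because the hypotheses allow us to take $n$ larger than any fixed constant.

Call a script *regular* if its window cohorts satisfy $\sum_{i\le D}\delta_i(A)\le\gamma D$. These cohorts are independent of the earlier script. By Markov's inequality, the actual script is regular with probability at least $1-\gamma$.

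Fix a regular script and a round $t$ in the window. Let $\upsilon=\sqrt D\,u_j$. Within the window, cell $i$ depends on $\upsilon_i$ only through the observations

$$A\xi_{\cdot,i}+\eta V_i+\frac mZ\lambda_{\cdot,j}\,\upsilon_i,$$

where $V_i$ is standard Gaussian. If $|\upsilon_i|\le1/\gamma$, the last term has maximum norm at most $\delta$. We can therefore couple the scripted broadcast $y_t$ with a vector $y'$ independent of $\upsilon$, separately in each coordinate, so that

$$\mathbb P(y_{t,i}\ne y_i')\le\delta_i(A)+\gamma.$$

By Hoeffding's inequality, the two vectors differ in at most $3\gamma D$ coordinates, except with probability $e^{-2\gamma^2D}$.

For small $\gamma$, there are at most $e^{D/1024}$ sets $U\subset[D]$ with $|U|\le3\gamma D$. For each such set, Gaussian concentration gives

$$\mathbb P\big(\|\upsilon_U\|>\sqrt D/8\big)\le e^{-D/512},\qquad \mathbb P\big(\langle\upsilon_{U^c},y'_{U^c}\rangle>\|y'_{U^c}\|\sqrt D/8\big)\le e^{-D/128}.$$

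Outside all these events, take $U$ to be the set of differing coordinates. This gives $\langle\upsilon,y_t\rangle\le\|y_t\|\sqrt D/4$, and hence $q_j(x_t)\le1/4$.

Thus, for each regular script, the event in (11) has probability at most $3we^{-cD}$. For $d\ge d_0$, a union bound using (13) makes the total at most $0.01$. Adding $\gamma$ and the errors from Step 1 proves (11). Lemma 2 then gives $T>Nw/2\ge cnK/\Lambda$. $\square$

**Proof of Theorem 3.** Let $\hat v_k$ be the estimate computed in exact arithmetic from the actual replies. Write the actual update as $x^{k+1}=x^k-v_k/(2L)$. We will choose the precision so that $\|v_k-\hat v_k\|\le\epsilon/100$. Smoothness gives

$$\sum_{k<\bar K}\Big(\|\nabla f(x^k)\|^2+\tfrac12\|v_k\|^2\Big)\le4L\Delta+2\sum_{k<\bar K}\|\hat v_k-\nabla f(x^k)\|^2+\frac{\bar K\epsilon^2}{5000}. \tag{14}$$

Take $\bar K=\lceil100K\rceil$. We also use

$$\operatorname{Cov}(\omega_t)=\frac{n-m}{mn(n-1)}\Big(I-\frac1n\mathbf 1\mathbf 1^{\top}\Big), \tag{15}$$

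whose scalar coefficient lies in $[1/(2mn),1/(mn)]$.

(a) In Algorithm 1, $\mathbf 1^{\top}\rho=0$, and the estimate equals $\nabla f(x^k)+\sum_i\rho_i\nabla f_i(x^k)$ plus gradient noise. Let $\rho^0$ be the value after Step 1. Then $\mathbb E\|\rho^0\|^2\le1/(mT_0)$, and always $\|\rho^0\|^2\le1/m$.

Since $\|\omega_t-\omega_{t-1}\|^2\le2/m$, each correction decreases $\|\rho\|^2$ by at least

$$\frac m2\langle\rho,\omega_t-\omega_{t-1}\rangle^2=\frac{2\nu_t^2}m.$$

By (15), it contracts $\mathbb E\|\rho\|^2$ by the factor $1-1/(2n)$. Moreover, $\sum_t2\nu_t^2/m\le\|\rho^0\|^2$. Hence $|\nu_t|\le1$, and the total gradient noise has variance at most $2\delta_l^2/(mT_0)$.

The vector $\rho$ is exchangeable, sums to zero, and is independent of $x^k$. So the heterogeneity error has second moment at most $2\delta_g^2\,\mathbb E\|\rho\|^2$. Therefore

$$\mathbb E\|\hat v_k-\nabla f(x^k)\|^2\le\frac{2\epsilon^2}{mT_0}\big(Qe^{-T_1/(2n)}+1\big).$$

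This is at most $\epsilon^2/200$ for

$$T_0=\lceil400(1+\min\{n,Q/m\})\rceil,\qquad T_1=\lceil2n\ln\max\{1,Q/(mn)\}\rceil.$$

These choices give the stated number of rounds. By (14), $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2/10$.

(b) Let $\Theta^*$ be the table of true gradients at the first point $x'$ of an epoch of $E$ steps. The matrix $m\omega_t\omega_t^{\top}$ is an orthogonal projection. By (15), its expectation dominates $I/(2n)$. Each table update thus satisfies

$$\mathbb E\|\Theta_{\rm new}-\Theta^*\|_F^2\le\Big(1-\frac1{2n}\Big)\mathbb E\|\Theta-\Theta^*\|_F^2+\delta_l^2.$$

The initial expected squared error is at most $n(2Q+1)\epsilon^2$. After $T_2=\lceil2n\ln(2Q+1)\rceil$ updates, it is at most $3n\epsilon^2$. The estimate in Step 2 is conditionally unbiased, and (15) gives

$$\mathbb E\|\hat v_k-\nabla f(x^k)\|^2\le\frac{2L^2\,\mathbb E\|x^k-x'\|^2+7\epsilon^2}{mT_3}.$$

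Here $\|x^k-x'\|^2\le\frac E{4L^2}\sum_s\|v_s\|^2$, where $s$ ranges over the epoch. With $T_3=\lceil1000E^2/m\rceil$, these terms contribute at most $\frac1{1000}\sum_k\mathbb E\|v_k\|^2$ to the right side of (14), and are absorbed on the left. Again $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2/10$. The number of rounds is

$$\lceil\bar K/E\rceil(1+T_2)+\bar KT_3.$$

Taking $E=\lceil(mn)^{1/3}\rceil$ gives the stated bound.

It remains to count bits. Measure gradient buffers in units of $\epsilon$ and the model in units of $\epsilon/L$. Round each stored entry to a grid of spacing $e^{-C\Lambda_1}$. The gains satisfy $|\nu_t|\le1$, and table updates are nonexpansive in $\Theta$. Rounding errors therefore accumulate at most linearly, and $\|v_k-\hat v_k\|\le\epsilon/100$ for large $C$.

By (14) and Assumption 3, all stored entries have second moments at most $e^{O(\Lambda_1)}$ in these units. Markov's inequality and a union bound show that they all stay in $[-e^{C\Lambda_1},e^{C\Lambda_1}]$ with probability at least $0.9$. The server may stop if this fails. Each entry thus needs $O(\Lambda_1)$ bits. The algorithms use $3$ and $n+2$ buffers, respectively, and succeed with probability at least $0.8$. $\square$

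## 6. Conclusions

We studied how much a federated server can gain by storing and combining past cohort-averaged gradients. In the high-accuracy, high-dimensional regime of Corollary 1, a three-buffer derivative method is optimal up to logarithms among all element-wise servers with at most $cn$ bits per coordinate. A table with one buffer per client then saves a factor of at least $(mn)^{1/3}$, up to logarithms. When cohorts contain a constant fraction of the clients, the same threshold holds, up to logarithms, for arbitrary servers.

Two questions remain open. For servers that are not element-wise and for $m\ll n$, our bounds do not cover memory between roughly $m$ and $n$ bits per coordinate. The lower bounds also assume one local gradient evaluation per round. With several local steps, the heterogeneity no longer enters the aggregate as in (3), and a different argument would be needed.
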